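# Variational Inference: Hubs Replace the Warm Start in Sparse Networks with Degree Exponent Below 7/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference is a standard way to fit block models. When it estimates edge probabilities together with labels, it tends to lose a weak initialization and return the uniform posterior, so it is usually combined with a warm start or a hard threshold. This paper asks whether these devices are still needed when the network has hubs. For two-community degree-corrected block models with bounded average degree and power-law exponent $\tau$, we show that the answer changes at $\tau=7/3$. Below $7/3$, once the average degree exceeds a constant, the unmodified algorithm reaches an exponentially small error from arbitrarily weak initializations. In the Poisson model it does so from fair coin flips, in $O(\log\log n)$ iterations. Above $7/3$, it collapses from all sufficiently weak initializations at every fixed average degree. We also exhibit a regime in which the algorithm finds community structure without the posterior threshold and never finds it with the threshold.

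## 1. Introduction

Variational inference (VI) replaces an intractable posterior by the closest member of a simple family of distributions (Jordan et al., 1999). In community detection, this family usually consists of product measures on the node labels. The fit is computed by Batch Coordinate Ascent Variational Inference (BCAVI), which alternates between estimating the model parameters and updating all label posteriors. Since the objective is not concave, the outcome depends on the starting point.

Most of what is known concerns the stochastic block model (SBM). Zhang and Zhou (2020) prove that BCAVI attains the minimax error from an accurate initialization, and Liu, Wang and Yue (2026) extend this to general block matrices with a spectral start. Both results need a diverging average degree. Sarkar, Wang and Mukherjee (2021) show that a random start can succeed when the parameters are known and the degree is well above $\sqrt n$. They also show that it leads to the uniform posterior when the parameters are estimated.

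Li and Le (2023) derive BCAVI for the degree-corrected block model (DCSBM) of Karrer and Newman (2011) and propose rounding the posterior after each iteration. Their Threshold BCAVI (T-BCAVI) has error $e^{-cd}$ at bounded average degree $d$. This guarantee assumes bounded degree parameters and an initialization correlated with the truth, and the required degree grows as that correlation decreases.

Degree correction is meant for networks with hubs, which bounded degree parameters exclude. We therefore ask: *can hubs do the work of the warm start and of the threshold?* Our answer, for degrees following a power law with exponent $\tau$, has three parts.

First, if $2<\tau<7/3$, then BCAVI with estimated parameters and no threshold amplifies any initial correlation. It reaches error $e^{-cd}$ once $d$ exceeds a constant that does not depend on the initialization. In the Poisson model, the accidental correlation of fair coin flips is enough. To our knowledge, this is the first recovery guarantee for mean-field VI from an uninformative start at bounded average degree. Second, if $\tau>7/3$, then for every $d$ all sufficiently weak initializations collapse to the uniform posterior. Third, if $\tau<7/3$ and $d$ is small, then BCAVI started from coin flips becomes and remains correlated with the truth, whereas T-BCAVI never does.

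The exponent $7/3$ differs from the exponents found in related problems. The Kesten–Stigum quantity of the DCSBM is proportional to the second moment of the degree parameters (Gulikers, Lelarge and Massoulié, 2018), which diverges at $\tau=3$. For majority dynamics without communities, a mean-field calculation of Zhou and Lipowsky (2005) predicts a transition at $5/2$. Their idea that hubs can make a one-step map steeper than linear at the origin is the closest precedent for our mechanism. Hubs are also used by Wang and Wang (2026), whose algorithm recovers the labels of hubs in preferential attachment networks from the degrees of their neighbors. Our aim is to understand an existing variational iteration, and we do not claim that it works in the widest possible range of models.

## 2. BCAVI for Networks with Hubs

### 2.1 Model

The labels $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ are independent fair signs. Fix $d>0$ and $\kappa\in(0,1)$, and put
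$$p=\frac{d(1+\kappa)}n,\qquad q=\frac{d(1-\kappa)}n,\qquad L_{ij}=\frac dn\,\theta_i\theta_j(1+\kappa\sigma_i\sigma_j).$$

**Assumption 2.1 (Degree parameters).** The $\theta_i$ are independent of $\sigma$ and are i.i.d. copies of a variable $\theta\ge\theta_0>0$ with $\mathbb E\theta=1$. For some $\tau>2$ and $c_0,C_0>0$,
$$c_0x^{1-\tau}\le \mathbb P(\theta\ge x)\le C_0x^{1-\tau},\qquad x\ge1.$$

The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent given $(\sigma,\theta)$. In the *Poisson model*, which is the likelihood that BCAVI fits, $A_{ij}\sim\mathrm{Poisson}(L_{ij})$. In the *Bernoulli model*, $A_{ij}\sim\mathrm{Bernoulli}(\min\{1,L_{ij}\})$. We write $D_i=\sum_jA_{ij}$ and $N=\sum_iD_i$. In both models the average degree tends to $d$.

### 2.2 Updates and Posterior Threshold

We use the updates of Li and Le (2023, Section 3.2) for two communities, without the rescaling step that they omit in practice. The posterior $\Psi$ is encoded by $u_i=\Psi_{i1}-\Psi_{i2}\in[-1,1]$, so $\|u-\sigma\|_1$ is the $\ell_1$ distance from $\Psi$ to the membership matrix. Given $u=u^{(s-1)}$ and $\hat\theta=\theta^{(s-1)}$, iteration $s$ computes
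$$p^{(s)}=\frac{\sum_{i\ne j}A_{ij}(1+u_iu_j)}{\sum_{i\ne j}\hat\theta_i\hat\theta_j(1+u_iu_j)},\qquad 
q^{(s)}=\frac{\sum_{i\ne j}A_{ij}(1-u_iu_j)}{\sum_{i\ne j}\hat\theta_i\hat\theta_j(1-u_iu_j)},$$
$$t^{(s)}=\frac12\log\frac{p^{(s)}}{q^{(s)}},\qquad \lambda^{(s)}=\frac{p^{(s)}-q^{(s)}}{2t^{(s)}},$$
$$u_i^{(s)}=\tanh\Big(t^{(s)}\sum_{j\ne i}\big(A_{ij}-\lambda^{(s)}\hat\theta_i\hat\theta_j\big)u_j\Big),\qquad
\theta_i^{(s)}=\frac{2D_i}{\sum_{j\ne i}\hat\theta_j\big[(1+u_iu_j)p^{(s)}+(1-u_iu_j)q^{(s)}\big]}.$$
If $t^{(s)}=0$, we set $\lambda^{(s)}=p^{(s)}$. T-BCAVI replaces $\tanh$ by the sign function, and we let a tied node keep its label.

We follow the algorithm through the degree-weighted overlap
$$m^{(s)}=\langle\sigma u^{(s)}\rangle,\qquad\text{where}\quad \langle f\rangle=\sum_i\theta_if_i\Big/\sum_i\theta_i$$
and products of vectors are entrywise.

The following heuristic explains the results. At a small overlap $m$, the estimated contrast is $t\approx\kappa m^2$, as Sarkar et al. (2021) observed for SBM. The sum inside $\tanh$ is about $\kappa md\theta_i\sigma_i$, so the next overlap is about
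$$\mathbb E\big[\theta\tanh(\kappa^2dm^3\theta)\big].$$
For bounded $\theta$ this is of order $m^3$. For $2<\tau<3$ it is dominated by nodes with $\theta\gtrsim m^{-3}$ and is of order $m^{3(\tau-2)}$. The exponent is less than one exactly when $\tau<7/3$. The difficulty is to justify this calculation when the same sparse network is reused indefinitely, starting from a polynomially small overlap.

### 2.3 Initialization

We take $\theta_i^{(0)}=nD_i/N$ and the noisy labels used by Li and Le, now allowing the uninformative case.

**Assumption 2.2 (Random initialization).** For a fixed $\varepsilon\in[0,1/2]$, $u_i^{(0)}=\sigma_i\xi_i$, where the $\xi_i$ are i.i.d. signs, independent of $(\sigma,\theta,A)$, with $\mathbb P(\xi_i=-1)=\varepsilon$.

When $\varepsilon=1/2$, the initial labels are fair coin flips independent of the network and of the truth.

## 3. Theoretical Results

Both assumptions are in force throughout. "With high probability" means with probability tending to one as $n\to\infty$ with all other parameters fixed. Unless stated otherwise, constants depend only on $\kappa$ and the law of $\theta$.

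### 3.1 Exponents Below 7/3

Let $2<\tau<7/3$, and put
$$\alpha=\tau-2,\qquad s_n=1+\Big\lceil\frac{\log\log n}{\log(1/(3\alpha))}\Big\rceil .$$
Our first result confirms the heuristic at every average degree.

**Proposition 1 (Growth of the overlap).** *Consider the Poisson model with $\varepsilon=1/2$. There are constants $m_*,c,C>0$ such that for every $d>0$, with high probability, BCAVI satisfies $|m^{(1)}|=n^{-3\alpha^2/(1+\alpha)+o(1)}$ and*
$$c\min\{1,d|m^{(s)}|^3\}^{\alpha}\le|m^{(s+1)}|\le C\min\{1,d|m^{(s)}|^3\}^{\alpha}$$
*for all $1\le s<T$, where $T=\inf\{s\ge0:|m^{(s)}|>m_*\}$.*

Thus the overlap reaches a positive constant within $s_n$ iterations, however small $d$ and $\kappa$ are. For large $d$, the algorithm goes on to label almost all nodes correctly. Let $I=\frac n2(\sqrt p-\sqrt q)^2=d(1-\sqrt{1-\kappa^2})$.

**Theorem 2 (Clustering accuracy).** *Consider the Poisson model with $\varepsilon\in[0,1/2]$ or the Bernoulli model with $\varepsilon\in[0,1/2)$. For each $\chi\in(0,1)$ there are $C,c>0$, depending on $\chi$ but not on $\varepsilon$, such that the following holds for BCAVI when $d\ge C$. With high probability there is a sign $\varsigma\in\{\pm1\}$ such that, for all $s\ge s_n+Cd$,*
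$$\|u^{(s)}-\varsigma\sigma\|_1\le ne^{-cd},\qquad 
\frac1n\#\{i:\varsigma\sigma_iu_i^{(s)}\le0\}\le\mathbb E\,e^{-(1-\chi)I\theta}.$$

The first bound has the form proved by Li and Le (2023), here without a threshold and, in the Poisson model, without an informative start. The second has the exponent of the minimax rate of Gao et al. (2018), although their lower bound assumes a cap on $\max_i\theta_i$ that our model does not satisfy.

### 3.2 Exponents Above 7/3

**Theorem 3 (Collapse).** *Let $\tau>7/3$ and $d>0$, in either model. There are $\varepsilon_0<1/2$, depending on $d$, and $c>0$ such that for every $\varepsilon\in[\varepsilon_0,1/2]$, with high probability, BCAVI satisfies*
$$\max\Big\{\frac1n\|u^{(s)}\|_1,\ |t^{(s)}|\Big\}\le\exp(-e^{cs})\qquad\text{for all }s\ge1.$$

In other words, the posterior becomes uniform and $p^{(s)}/q^{(s)}\to1$, both doubly exponentially fast. The proof uses only the upper tail bound in Assumption 2.1, so it also covers bounded degree parameters. The statement concerns the posterior itself and makes no claim about the signs of its vanishing entries.

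Together, Theorems 2 and 3 identify $7/3$ as the critical exponent in both models. Below it, one finite average degree suffices for all $\varepsilon<1/2$. Above it, none does.

### 3.3 Effect of the Posterior Threshold

**Theorem 4 (The threshold can prevent detection).** *Consider the Poisson model with $2<\tau<7/3$ and $\varepsilon=1/2$. There are $d_0,c,C>0$ such that the following hold for $0<d\le d_0$.*

*(a) For BCAVI, with high probability,*
$$c\,d^{\alpha/(1-3\alpha)}\le|m^{(s)}|\le C\,d^{\alpha/(1-3\alpha)}\qquad\text{for all }s\ge s_n.$$

*(b) For T-BCAVI, $\sup_{s\ge0}|m^{(s)}|$ and $\sup_{s\ge0}|\sigma^Tu^{(s)}|/n$ tend to zero in probability.*

With hard labels, the leaves attached to a hub return its own label to it at full strength, which locks in its initial guess. With soft labels, this feedback is damped by the small estimated contrast. There is no conflict with the theorem of Li and Le, which concerns large $d$ and informative starts.

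## 4. Discussion

Estimating the parameters makes the BCAVI update cubic near the uniform posterior, and hubs overcome this cubic loss when the degree exponent is below $7/3$. In that range a warm start is unnecessary, and rounding the posterior can be harmful.

Several cases remain open. We do not treat $\tau=7/3$, more than two communities, or recovery from exactly uninformative starts in the Bernoulli model, where edge probabilities between the largest hubs saturate. For intermediate $d$, we show that the overlap reaches a constant but not that it stays there. Finally, Theorem 4(b) requires networks so sparse that most edges end in leaves. We do not know whether it extends to all bounded degrees.

## Appendix A. Derivation of the Normalized Update Equations

Put $\nu_i=D_i/N$ and $\omega_i=\hat\theta_i/\sum_j\hat\theta_j$. We call $(u,\omega)$ the *state* and mark the next state with a superscript $+$. Define
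$$x=\frac{u^TAu}N,\qquad y=\frac{\sum_{i\ne j}\omega_i\omega_ju_iu_j}{1-\|\omega\|_2^2}.$$
The new estimates of $p$ and $q$ are $\frac{1+x}{1+y}$ and $\frac{1-x}{1-y}$, each multiplied by $N/[(\sum_j\hat\theta_j)^2(1-\|\omega\|_2^2)]$. Let $\gamma$ be the logarithmic mean of these two fractions, divided by $1-\|\omega\|_2^2$. Then
$$t=\operatorname{artanh}x-\operatorname{artanh}y,\qquad h_i=(Au)_i-\gamma N\omega_i\sum_{j\ne i}\omega_ju_j,$$
$$u_i^+=\tanh(th_i),\qquad \omega_i^+\propto\frac{\nu_i}{\sum_{j\ne i}\omega_j(1+u_iu_j\tanh t)}.\tag{A.1}$$
The iteration commutes with $u\mapsto-u$. For a state, we write
$$m=\langle\sigma u\rangle,\qquad b=\langle u\rangle,\qquad \Delta=\max_{i:D_i>0}|\omega_i/\nu_i-1|,\qquad \zeta=\Delta+|\nu^Tu|.$$
Isolated nodes always have $\omega_i=0$, so $|\omega^Tu-\nu^Tu|\le\Delta$. Initially $\Delta=0$.

## Appendix B. Concentration and One-Step Estimates

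In this appendix, $\alpha$ is any number in $(0,1/2)$ with $\alpha\le\tau-2$, and only the upper tail bound is used. Constants do not depend on $d$ or $\varepsilon$, although how large $n$ must be may depend on both. Put
$$S=\sum_i\theta_i,\qquad \pi_i=\theta_i/S,\qquad \bar N=dS^2/n,\qquad P=\mathbb E[A\mid\sigma,\theta].$$
We decompose $A=L+G+W$, where $G=P-L$, $W=A-P$, and $L$ includes its diagonal. Then
$$(Lu)_i=\bar N\pi_i(b+\kappa m\sigma_i).$$
Let $\eta=n^{-\alpha/(1+\alpha)}\log n$ in the Poisson model and $\eta=n^{-\alpha/3}$ in the Bernoulli model.

If each $F_i$ depends on $A$ only through row $i$, then conditionally on $(\sigma,\theta,u^{(0)})$,
$$\operatorname{Var}\sum_iF_i\le2\sum_i\operatorname{Var}F_i.\tag{B.1}$$
This follows from the Hoeffding decomposition, since a nonempty set of independent entries is contained in at most two rows.

**Lemma 5 (Basic estimates).** *With high probability:*

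1. *$S=(1+o(1))n$, and the conditional expected numbers of edges from $i$ to its own and to the other community are $(1+o(1))(1\pm\kappa)d\theta_i/2$, uniformly in $i$.*
2. *$\sum_{ij}|G_{ij}|\le\bar N\eta^2$.*
3. *$|v^TWv'|+\|Wv\|_2\le\sqrt n\log n$ for $v,v'\in\{\mathbf 1,u^{(0)}\}$.*
4. *$\|\pi\|_2$, $\|\nu\|_2$, $|N/\bar N-1|$ and $|\langle u^{(0)}\rangle|$ are at most $\eta$. So is $|\langle\sigma f(\theta)\rangle|$, simultaneously for all nondecreasing $f$ with values in $[0,1]$.*

*Proof.* Truncation and Markov's inequality give $\sum_i\theta_i^2=O_P(n^{2/(1+\alpha)})$, so $\|\pi\|_2=o_P(\eta)$. Hence $L_{ij}\le1$ whenever $\theta_j\le\log n$, and such $j$ carry all but $o(n)$ of $S$. The law of large numbers now gives part 1.

The diagonal of $G$ contributes at most $2\bar N\|\pi\|_2^2$ to part 2. The other entries vanish in the Poisson model. In the Bernoulli model their absolute values are at most $L_{ij}^{1+3\alpha/4}$, whose expected sum is $O(n^{1-3\alpha/4})=o(n\eta^2)$. Part 3 holds because the conditional second moments are $O(n)$.

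Given $\theta$, each of $\sigma$ and $u^{(0)}$ consists of independent fair signs. Thus $\langle u^{(0)}\rangle=O_P(\|\pi\|_2)$. Kolmogorov's inequality gives the same bound for all partial sums of $\pi_i\sigma_i$, taken in decreasing order of $\theta_i$, and summation by parts extends it to $\langle\sigma f(\theta)\rangle$. The bounds on $N=\mathbf 1^TA\mathbf 1$ and $\nu=A\mathbf 1/N$ then follow from parts 1–3. ∎

The next lemma is uniform in $u$, which allows us to reuse the network at every iteration. It is a weighted form of the cut-norm bounds used for sparse networks by Guédon and Vershynin (2016). Define
$$w_i=\theta_i/\theta_0+D_i/d\ge1,\qquad \phi_a(i)=\min\{1,aw_i\}.$$
Fix $\mu\in(0,1)$, with $\mu>3\alpha$ if $\alpha<1/3$, and let $a_n=n^{-\mu/(1+\alpha)}$. We call $a$ *admissible* if $a_n\le a\le1$ and $a^{1-2\alpha}\le d$.

**Lemma 6 (Weighted cut bounds).** *With high probability, for all admissible $a,a'$, for $v\in\{\mathbf 1,u^{(0)}\}$, and for all $u$ with $|u|\le\phi_a$ entrywise,*
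$$\sum_iw_i\phi_a(i)\le Cna^\alpha,\tag{B.2}$$
$$\sum_i\phi_a(i)|(Wv)_i|\le Cn\sqrt d\,a^{\alpha+1/2},\tag{B.3}$$
$$\sum_i\phi_{a'}(i)|(Wu)_i|\le Cn\sqrt d\,\big(a^{\alpha+1/2}a'^{\,\alpha/2}+a'^{\,\alpha+1/2}a^{\alpha/2}\big).\tag{B.4}$$
*If $\alpha<\tau-2$, the restriction $a,a'\ge a_n$ can be dropped.*

*Proof.* We first work with $\psi_a(i)=\min\{1,a\theta_i\}$. By monotonicity it suffices to treat dyadic $a,a'$. There are $O(\log^2n)$ such pairs, so polynomially small failure probabilities are enough.

*Degree parameters.* We claim that
$$\sum_i\theta_i\psi_a(i)\le Cna^\alpha,\qquad\sum_i\sqrt{\theta_i}\,\psi_a(i)\le Cna^{\alpha+1/2}.\tag{B.5}$$
Integrating the tail bound gives these inequalities in expectation, since $\alpha<1/2$. Truncate at $n^{1/(1+\alpha)}\log n$, which with high probability no $\theta_i$ exceeds. The two variances are then at most $Cn^{2/(1+\alpha)}\log n$ and $Cna^\alpha$. As $na^{1+\alpha}\ge n^{1-\mu}$, Chebyshev's inequality proves (B.5).

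*Noise.* Condition on $(\sigma,\theta,u^{(0)})$. With $\psi$ in place of $\phi$, the left side of (B.3) has mean at most $C\sum_i\psi_a(i)\sqrt{d\theta_i}$. By (B.1), its variance is at most $Cnda^\alpha$. So (B.3) follows from (B.5) and Chebyshev's inequality.

With $\psi$ in place of $\phi$, the maximum over $u$ of the left side of (B.4) is $\|X\|_{\infty\to1}$, where $X_{ij}=\psi_{a'}(i)W_{ij}\psi_a(j)$. Each triangular half $Y$ of $X$ has independent centered entries. As in Gittens and Tropp (2009), symmetrization over its rows $Y_i$ and the contraction principle give, with independent fair signs $\epsilon_i$,
$$\begin{aligned}\mathbb E\|Y\|_{\infty\to1}&\le\max_{\|g\|_\infty\le1}\sum_i\mathbb E|Y_i\cdot g|+2\,\mathbb E\max_{\|g\|_\infty\le1}\sum_i\epsilon_iY_i\cdot g\\
&\le\sum_i\Big(\sum_j\mathbb EY_{ij}^2\Big)^{1/2}+2\sum_j\Big(\sum_i\mathbb EY_{ij}^2\Big)^{1/2}.\end{aligned}$$
Since $\mathbb EW_{ij}^2\le2d\theta_i\theta_j/n$, (B.5) bounds this by the right side of (B.4). The Efron–Stein inequality gives $\operatorname{Var}\|X\|_{\infty\to1}\le Cnd(aa')^\alpha$. The failure probability is therefore at most $C/(na^{1+\alpha})$.

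If $\alpha<\tau-2$, the unconditional expectations of all these quantities satisfy the same bounds with some $\alpha_1>\alpha$ in place of $\alpha$. Here we use Jensen's inequality and the independence of $\theta_i$ and $\theta_j$ for $i\ne j$. Markov's inequality gives failure probabilities $Ca^{\alpha_1-\alpha}$ and $C(aa')^{(\alpha_1-\alpha)/2}$. Their sum over dyadic $a<a_n$, respectively dyadic pairs with $\min\{a,a'\}<a_n$, tends to zero.

*Unusually large degrees.* Let $H=\{i:D_i>4d\theta_i\}$. Off $H$, we have $w_i\le C\theta_i$ and $\phi_a\le C\psi_a$, so the preceding bounds apply. On $H$, we have $w_i\le CD_i/d$.

Moment bounds when $d\theta_i\le1$, and Chernoff's bound otherwise, show that $D_i^3\mathbb 1\{i\in H\}$ has conditional mean at most $Cd\theta_i$ and bounded conditional variance. By (B.1), $\sum_{i\in H}D_i^3\le Cnd$ with high probability. Also $\sum_j|W_{ij}|\le2dw_i$. Hence $H$ contributes at most $Cna/d$ to (B.2) and $Cna$ to (B.3). If $|g|\le\phi_{a'}$ and $u_H$ is the restriction of $u$ to $H$, Cauchy–Schwarz gives
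$$|g^TWu_H|\le\Big(2d\sum_iw_ig_i^2\Big)^{1/2}\Big(2da^2\sum_{j\in H}w_j^3\Big)^{1/2}\le Cn\,a\,a'^{\,\alpha/2}.$$
The same holds with the roles of $g$ and $u$ exchanged. Admissibility gives $a/d\le a^\alpha$ and $a\le\sqrt d\,a^{\alpha+1/2}$, so all these terms are within the stated bounds. ∎

From now on we work on the events of Lemmas 5 and 6.

**Lemma 7 (Parameter updates).** *There is $\zeta_0>0$ such that the following holds when $\zeta\le\zeta_0$ and $|x|\le(1+\kappa)/2$. With $z=\min\{\zeta+\eta,\ \nu^T|u|\}$,*
$$|y|\le Cz^2,\qquad |\gamma-1|\le C(|x-y|+\eta^2),\qquad|h_i-(Au)_i|\le CzD_i,$$
$$\Delta^+\le|\tanh t|\,\zeta(1+C\zeta)+C\eta.$$
*Moreover, $t$ lies between $x-y$ and $C(x-y)$.*

*Proof.* We have $\omega\le2\nu$, $\|\omega\|_2\le2\eta$ and $|\omega^Tu|\le\zeta$, which gives the bound on $y$. The claim about $t$ is the mean value theorem. The logarithmic mean lies between its arguments $1\pm(x-y)/(1\pm y)$. This bounds $\gamma$, and hence $h_i-(Au)_i$.

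Put $g=(\omega^Tu)\tanh t$. The reciprocal of the denominator in (A.1) is $1-gu_i+O(g^2+\eta)$, and its $\nu$-average is $1+O(|g|\zeta+\eta)$. Dividing gives the bound on $\Delta^+$. ∎

Substituting $A=L+G+W$ and using Lemma 5 gives, whenever $\Delta\le1$,
$$\begin{aligned}
\nu^Tu&=b+O\big(\eta(|b|+|m|+\eta)+|\mathbf 1^TWu|/\bar N\big),\\
x&=b^2+\kappa m^2+O\big(\eta(b^2+m^2+\eta)+|u^TWu|/\bar N\big),\\
y&=(\omega^Tu)^2+O(\eta^2).
\end{aligned}\tag{B.6}$$

**Lemma 8 (Label update).** *Assume the hypotheses of Lemma 7 and $tm\ne0$. Let $\beta=\kappa tm\bar N/S$, and let $a'$ be admissible with $|\beta|\le2a'$ or $a'=1$. Then BCAVI satisfies*
$$\big\langle|u^+-\sigma\tanh(\beta\theta)|\big\rangle\le\frac C{|m|}\Big(\Gamma a'^{\,\alpha}+\eta^2+\frac{a'^{\,\alpha+1/2}}{\sqrt d}+\frac1{\bar N}\sum_i\phi_{a'}(i)|(Wu)_i|\Big),$$
*where $\Gamma=|b-\nu^Tu|+\Delta+|\gamma-1|\zeta+\eta|b|$.*

*Proof.* Write $Au=A(u-b\mathbf 1)+bD$. Since $(L(u-b\mathbf 1))_i=\kappa\bar N\pi_i\sigma_i(m-b\langle\sigma\rangle)$, we obtain $h_i=\kappa m\bar N\pi_i\sigma_i+r_i$ with
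$$|r_i|\le Cdw_i\Gamma+C\bar N\nu_i^2+\big|((G+W)(u-b\mathbf 1))_i\big|.$$
For real $z,z'$,
$$|\tanh(z+z')-\tanh z|\le4|z'|\min\{1,1/|z|\},$$
as one sees by separating $|z'|\ge|z|/2$ from $|z'|<|z|/2$. Taking $z=\beta\theta_i\sigma_i$ and $z'=tr_i$ gives
$$\pi_i\big|u_i^+-\sigma_i\tanh(\beta\theta_i)\big|\le\frac{4|r_i|\min\{1,|\beta|\theta_i\}}{\kappa|m|\bar N}\le\frac{8\phi_{a'}(i)|r_i|}{\kappa|m|\bar N}.$$
Sum over $i$ and apply (B.2), (B.3) and Lemma 5. ∎

## Appendix C. Proofs of Results in Section 3.1

Here $\alpha=\tau-2<1/3$, so $n^{-1/2}\le\eta^2n^{-c}$. By the lower tail bound and Chebyshev's inequality at dyadic scales, with high probability $\#\{i:\theta_i\ge1/a\}\ge cna^{1+\alpha}$ for all $a\in[a_n,1]$. Together with (B.5), this gives constants $c_1>0$ and $C_1\ge1$ such that
$$2c_1\min\{1,z\}^\alpha\le\langle\tanh(\beta\theta)\rangle\le\tfrac12C_1\min\{1,z\}^\alpha\quad\text{if } z\ge a_n\text{ and }\tfrac12\kappa^2z\le\beta\le2z.\tag{C.1}$$

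We will choose a small constant $\delta$ and then a small constant $m_*<\min\{\delta^4,c_1\}$. In Lemmas 9–11, the constants $C$ depend on neither. A state is *aligned* if:

- **(A1)** $|m|\ge\eta\log n$ and $|m|^{1-3\alpha}\le C_1d^\alpha$.
- **(A2)** $|b|\le\delta|m|$ and $\Delta\le\delta^2|m|$.
- **(A3)** Either $u=\pm u^{(0)}$, or $|u|\le\phi_a$ for an admissible $a$ with $d^{-1/2}a^{(1+3\alpha)/2}\le\delta^2m^2$.

**Lemma 9 (First step).** *With high probability, the following hold. If $\varepsilon<1/2$ and $d\ge1$, the initial state is aligned. If $\varepsilon=1/2$ in the Poisson model, then for every fixed $d>0$ the state after one iteration is aligned and $|m^{(1)}|=\eta^{3\alpha}n^{o(1)}$.*

*Proof.* The first claim holds because $m\to1-2\varepsilon$ in probability, $|b|\le\eta$ and $\Delta=0$.

For the second claim, implied constants may depend on $d$. Given $\theta$, the overlap $m=\sum_i\pi_i\xi_i$ is a weighted sum of fair signs, so $|m|\le\eta$ with high probability. Let $z=\eta/\log^2n$. By the lower tail bound, the number $k$ of indices with $\pi_i>z$ tends to infinity in probability. The Littlewood–Offord inequality of Erdős (1945) states that $m$ falls in any given interval of length $2z$ with probability $O(k^{-1/2})$. Applying it around $0$ and $\pm\|\pi\|_2$, we get with high probability
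$$|m|\ge z,\qquad\big|m^2-\|\pi\|_2^2\big|\ge z^2.$$

In the Poisson model, $G=-(1+\kappa)\bar N\operatorname{diag}(\pi_i^2)$. Hence $D_i=\bar N\pi_i(1+O(\eta))+(W\mathbf 1)_i$ and $\|\nu-\pi\|_2=O(\eta^2)$. Also $\nu^Tu=b+O(\eta^2)$ by (B.6). Since $u_i^2=1$ and $\omega=\nu$,
$$x=b^2+\kappa m^2-(1+\kappa)\|\pi\|_2^2+o(z^2),\qquad y=b^2-\|\pi\|_2^2+o(z^2).$$
Thus $t=(\kappa+o(1))(m^2-\|\pi\|_2^2)$. It follows that $|t|=\eta^2n^{o(1)}$ and $|\beta|=\eta^3n^{o(1)}$, so $a'=|\beta|$ is admissible.

We have $\Gamma=O(\eta^2)$. By (B.3), the bound in Lemma 8, divided by $a'^{\,\alpha}$, is at most $(\eta^{1-3\alpha}+\eta^{1/2})n^{o(1)}\to0$. So (C.1) and Lemma 5 give $|m^+|=\eta^{3\alpha}n^{o(1)}$ and $b^+=o(|m^+|)$. Lemma 7 gives $\Delta^+=O(\eta)$. This proves (A1) and (A2).

Finally, $|h_i|\le CD_i$, so $|u^+|\le\phi_a$ with $a=\eta^2n^{o(1)}$. Condition (A3) follows because $1+3\alpha>6\alpha$. ∎

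**Lemma 10 (Beyond the first step: small overlap).** *If a state is aligned and $|m|\le m_*$, then the next state is aligned and*
$$c_1a'^{\,\alpha}\le|m^+|\le C_1a'^{\,\alpha},\qquad a'=\min\{1,d|m|^3\}.$$

*Proof.* We may assume $m>0$. Let $a^+=\min\{1,C_2dm^2\}$, where $C_2$ is a sufficiently large constant. Then $a_n\le a'\le a^+$. Both scales are admissible, since by (A1)
$$(C_2dm^2)^{1-2\alpha}\le C_2C_1^2\,d\,m^{2\alpha}\le d.$$
We also have $m\le C_1a'^{\,\alpha}$ and $\sqrt{a'/d}\le m^{3/2}\le\delta^2m$.

*Noise.* We claim that
$$|\mathbf 1^TWu|\le C\delta^2m\bar N,\qquad|u^TWu|\le C\delta^2m^2\bar N,\qquad\sum_i\phi_{a'}(i)|(Wu)_i|\le C\delta^2ma'^{\,\alpha}\bar N.\tag{C.2}$$
For $u=\pm u^{(0)}$, this follows from Lemma 5 and (B.3). Otherwise (B.2) gives $m\le Ca^\alpha$, so (A3) implies
$$d^{-1/2}a^{\alpha+1/2}\le\delta^2m^2a^{-\alpha/2}\le C\delta^2m^{3/2}\le C\delta^2ma'^{\,\alpha/2}.$$
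The first bound in (C.2) now follows from (B.3). The second and third follow from (B.4) with the pairs $(a,a)$ and $(a,a')$.

*Parameter and label estimation.* By (B.6), (C.2) and (A2),
$$|b-\nu^Tu|\le C\delta^2m,\qquad\zeta\le2\delta m,\qquad x=(\kappa+O(\delta^2))m^2,\qquad y=O(\delta^2m^2).$$
Therefore $t=(\kappa+O(\delta^2))m^2$ and $\Gamma\le C\delta^2m$. Moreover, $\beta$ satisfies the condition in (C.1) with $z=dm^3$. Since $\eta^2=o(ma'^{\,\alpha})$, Lemma 8 yields
$$\big\langle|u^+-\sigma\tanh(\beta\theta)|\big\rangle\le C\delta^2a'^{\,\alpha}.$$
With (C.1), this proves the bounds on $m^+$.

*Alignment.* We have $m^+\ge c_1\min\{1,d\eta^3\}^\alpha\ge\eta\log n$ and
$$(m^+)^{1-3\alpha}\le(C_1d^\alpha)^{1-3\alpha}(m^{1-3\alpha})^{3\alpha}\le C_1d^\alpha,$$
which is (A1). Lemma 5 gives $|b^+|\le\eta+C\delta^2a'^{\,\alpha}\le\delta m^+$. Lemma 7 and $m\le Cm^+$ give $\Delta^+\le C(m^3+\eta)\le\delta^2m^+$. This is (A2).

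Finally, $|th_i|\le C_2m^2D_i$, so $|u^+|\le\phi_{a^+}$. If $dm^3\le1$, then by (A1)
$$\frac{d^{-1/2}(a^+)^{(1+3\alpha)/2}}{(m^+)^2}\le Cd^{-\alpha/2}m^{1-3\alpha}\le Cm^{(1-3\alpha)/2}.$$
If $dm^3>1$, the same ratio is at most $Cd^{-1/2}\le Cm^{3/2}$. Both bounds are at most $\delta^2$ when $m_*$ is small, which proves (A3). ∎

**Proof of Proposition 1.** Start with Lemma 9 and apply Lemma 10 inductively. ∎

We record a consequence that holds in both cases of Lemma 9. Let $\bar m=d^{\alpha/(1-3\alpha)}$ and $g_s=\log(|m^{(s)}|/\bar m)$. If $2\le s+1<T$, then $d|m^{(s)}|^3<1$ because $m_*<c_1$. Lemma 10 therefore gives $|g_{s+1}-3\alpha g_s|\le C$. If $T>1$, then $|g_1|\le\log n$, and so
$$c\,\bar m\le|m^{(s)}|\le C\,\bar m\qquad\text{for } s_n\le s<T.\tag{C.3}$$
For large $d$ we have $c\bar m>1$, which forces $T\le s_n$. In the rest of this appendix $d$ is large, and by symmetry we assume $m^{(T)}>0$.

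**Lemma 11 (Beyond the first step: large overlap).** *There is $C_*$, depending on $m_*$ but not on $d$, such that for all $s>T$,*
$$\langle|u^{(s)}-\sigma|\rangle\le C_*d^{-1/2},\qquad t^{(s+1)}\ge\kappa/8.$$
*For $s\ge T+C_*\log d$, we also have $\zeta^{(s)}\le C_*d^{-1/2}$.*

*Proof.* Let $R=G+W$. Lemma 5 and (B.4) with $a=a'=1$ give
$$\|Rv\|_1\le Cn\sqrt d\qquad\text{for all }v\in[-1,1]^n.\tag{C.4}$$
Consider a state with $m\ge m_*$ and $\zeta\le6\delta m$. For large $d$, (B.6) gives
$$|b|\le7\delta m,\qquad x=(\kappa+O(\delta^2))m^2,\qquad y=O(\delta^2m^2).$$
Thus $t\ge\kappa m^2/2$ and $\tanh t\le\kappa+C\delta^2$. By Lemma 7 and $D_i\le2\bar N\pi_i+|(R\mathbf 1)_i|$,
$$\sigma_ih_i\ge\tfrac12\kappa md\theta_i-|(Ru)_i|-|(R\mathbf 1)_i|.$$
By (C.4), the nodes with $\sigma_ih_i<\kappa md\theta_i/4$ have total $\pi$-weight at most $C/(m_*\sqrt d)$. All other nodes satisfy $\sigma_iu_i^+\ge\tanh(cdm_*^3)$. Hence $\langle|u^+-\sigma|\rangle\le C_*d^{-1/2}$, and in particular $m^+\ge1/2$. Lemma 7 and (B.6) then give
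$$\zeta^+\le\tfrac12(1+\kappa)\zeta+C_*d^{-1/2}.$$

The state at time $T$ is aligned, so it satisfies $\zeta\le3\delta m$ by (B.6) and (C.4). By induction, all later states satisfy $\zeta\le3\delta\le6\delta m$. Iterating the last display proves the final claim. ∎

**Proof of Theorem 2.** Constants may now depend on $\chi$ and $m_*$. Write $\operatorname{vol}V=\sum_{i\in V}\theta_i$. Let $t_0=\operatorname{artanh}\kappa$ and $\iota=\chi I/(10t_0d)$, which does not depend on $d$. Define
$$B=\{i:\sigma_i(A\sigma)_i<4\iota d\theta_i\ \text{ or }\ D_i>10d\theta_i\}.$$
By Lemma 5, the conditional expectation of $\exp(-t_0\sigma_i(A\sigma)_i)$ is at most $\exp(-(1+o(1))I\theta_i)$. Chernoff's bound gives $\mathbb P(i\in B\mid\sigma,\theta)\le2e^{-(1-\chi/2)I\theta_i}$. By (B.1) and the law of large numbers, with high probability
$$\operatorname{vol}B\le3n\,\mathbb E\big[\theta e^{-(1-\chi/2)I\theta}\big].\tag{C.5}$$

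We next use the sparsity of small sets, in the manner of Alon and Kahale (1997). With high probability, every set $V$ with $v=\operatorname{vol}V\le(\iota/(12e))^2n$ spans at most $\iota dv/12$ edges. To see this, note that the expected number of edges is at most $dv^2/n$. A set of size $k$ has $v\ge\theta_0k$, so it violates the claim with probability at most
$$\Big(\frac{12ev}{\iota n}\Big)^{\iota dv/12}\le\Big(\frac vn\Big)^{\iota dv/24}\le\Big(\frac{\theta_0k}n\Big)^{\iota d\theta_0k/24}\le\Big(\frac k{en}\Big)^{2k}$$
for large $d$. The union bound is at most $\sum_{k=1}^n(k/(en))^k=o(1)$.

For $s\ge T+C_*\log d$, define
$$F_s=\{i:\sigma_iu_i^{(s)}<1-\iota/10\},\qquad U_{s+1}=\Big\{i:\sum_{j\in F_s}A_{ij}>\iota d\theta_i/2\Big\}.$$
If $i\notin B\cup U_{s+1}$, then Lemmas 7 and 11 give
$$\sigma_ih_i\ge\sigma_i(A\sigma)_i-\frac\iota{10}D_i-2\sum_{j\in F_s}A_{ij}-\frac{CD_i}{\sqrt d}\ge\iota d\theta_i.$$
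Consequently,
$$\sigma_iu_i^{(s+1)}\ge1-e^{-cd}\qquad\text{for } i\notin B\cup U_{s+1},\tag{C.6}$$
and $F_{s+1}\subset B\cup U_{s+1}$.

Lemma 11 gives $\operatorname{vol}F_s\le Cn/\sqrt d$. By (C.4), the degrees in $F_s$ sum to at most $Cn\sqrt d$, so also $\operatorname{vol}U_{s+1}\le Cn/\sqrt d$. The sparsity bound therefore applies to $F_s\cup U_{s+1}$ and gives
$$\frac{\iota d}2\operatorname{vol}U_{s+1}\le\frac{\iota d}6(\operatorname{vol}U_{s+1}+\operatorname{vol}F_s).$$
That is, $\operatorname{vol}U_{s+1}\le\frac12\operatorname{vol}F_s$. For all $s\ge s_n+Cd$, it follows from (C.5) and Jensen's inequality that
$$\operatorname{vol}(B\cup U_s)\le2\operatorname{vol}B+\theta_0ne^{-I}\le7n\,\mathbb E\big[\theta e^{-(1-\chi/2)I\theta}\big].$$
For large $d$, the right side is at most $\theta_0n\,\mathbb Ee^{-(1-\chi)I\theta}$. Since $|V|\le\operatorname{vol}V/\theta_0$, both claims follow from (C.6). ∎

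## Appendix D. Proof of the Result in Section 3.2

**Proof of Theorem 3.** Choose $\alpha\in(1/3,1/2)$ with $\alpha<\tau-2$, so that Lemma 6 holds at all sufficiently small scales. Constants may depend on $d$. Put
$$\rho=\frac{3\alpha-1}2\in(0,1/4),\qquad\|u\|_w=\frac1n\sum_iw_i|u_i|.$$
Call a state *$r$-small* if $|u|\le\phi_{r^2}$, $\|u\|_w\le r^{1+\rho}$ and $\Delta\le\zeta_0/2$. Throughout, $r\le r_0$ for a small constant $r_0\le1/e$.

Consider an $r$-small state. Since $0\le P\le L$ entrywise, we have $|(Pu)_i|\le Cw_i\|u\|_w$. Also $\nu^T|u|\le C\|u\|_w$. Inequality (B.4) with $a=a'=r^2$ gives
$$|x|\le C\|u\|_w^2+Cr^{1+3\alpha}\le Cr^{2+2\rho}.$$
Lemma 7, together with (B.4) for $a=r^2$ and $a'=r^3$, now yields
$$|t|\le Cr^{2+2\rho},\qquad|h_i|\le Cr^{1+\rho}w_i+z_i,\qquad\sum_i\phi_{r^3}(i)z_i\le Cnr^{1+3\alpha},\tag{D.1}$$
where $z_i=|(Wu)_i|$.

If $1-2\varepsilon\le r_0^{1+\rho}$, the initial state also satisfies (D.1), with $r=r_0$ and $z_i=|((G+W)u)_i|$. Indeed, $|m|\le2r_0^{1+\rho}$ and $b,\zeta=o(1)$ with high probability, so we can apply (B.6), (B.3) and Lemmas 5 and 7.

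We show that (D.1) makes the next state $r^{1+\rho/2}$-small. Since $|h_i|\le Cw_i$, we have $|u^+|\le\phi_{r^{2+\rho}}$. Lemma 7 gives $\Delta^+\le C(|t|+\eta)\le\zeta_0/2$. Next,
$$w_i|u_i^+|\le w_i\phi_{r^3}(i)+r^{-1}\phi_{r^3}(i)z_i.$$
This is immediate if $r^3w_i\ge1$. Otherwise it follows from $|u_i^+|\le r^3w_i+r^2z_i$. Summing and using (B.2), we obtain
$$\|u^+\|_w\le Cr^{3\alpha}=Cr^{1+2\rho}\le r^{(1+\rho/2)(1+\rho)}.$$

By induction, the state at time $s\ge1$ is $r_s$-small with $r_s=r_0^{(1+\rho/2)^s}$, and $|t^{(s)}|\le r_s$. Since $w_i\ge1$, the theorem follows with $c=\log(1+\rho/2)$. ∎

## Appendix E. Proof of the Result in Section 3.3

**Proof of Theorem 4(a).** For small $d$, condition (A1) implies $|m|\le m_*$. Lemmas 9 and 10 then give $T=\infty$, and the claim is (C.3). ∎

For part (b) we use local convergence in probability of inhomogeneous random graphs (Bollobás, Janson and Riordan, 2007; van der Hofstad, 2024, Chapter 3). For each fixed radius, the empirical distribution of balls, with marks $(\sigma,\theta,u^{(0)})$, converges to that of the following tree.

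The root has the marks of a typical node. A node with parameter $\theta$ has $\mathrm{Poisson}(d\theta)$ children. Their parameters are independent with the size-biased law of $\theta$, and each child independently shares its parent's label with probability $(1+\kappa)/2$. Initial labels are independent fair signs. Averages weighted by $\theta_i$ converge as well, because $\mathbb E\theta<\infty$.

A *leaf* is a node of degree one. A non-root node of the tree is a leaf with probability $\ell=\mathbb E[\theta e^{-d\theta}]$, and $\ell\to1$ as $d\to0$.

**Lemma 12 (Clear majorities are followed).** *For small $d$, with high probability, T-BCAVI satisfies $|h_i-(Au)_i|<D_i/2$ at every iteration and every non-isolated node.*

*Proof.* Isolated edges carry a fraction $\ell^2+o(1)$ of the total degree. Over these edges, the initial sums $|\sum(u_i+u_j)|$ and $|\sum u_iu_j|$ are $o(n)$. Put $\upsilon=3(1-\ell)>1-\ell^2$. We show by induction that these two sums never change and that $\Delta\le\upsilon$.

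Under this hypothesis, $|x|\le\upsilon$ and $|\nu^Tu|\le\upsilon$. For small $d$, Lemma 7 gives the claimed inequality and $\Delta^+\le C(\upsilon^2+\eta)\le\upsilon$. If $t=0$, no label changes. Otherwise the ends of each isolated edge exchange labels, and both labels are multiplied by $\operatorname{sign}t$. In either case the two sums are preserved. ∎

Call a non-isolated node an *anchor* if at least three quarters of its edges end in leaves. If $i$ is an anchor, let $\mathcal C_i=\{i\}$. Otherwise let $\mathcal C_i$ be the component of $i$ after all anchors are deleted.

**Lemma 13 (Anchors disconnect the tree).** *For small $d$, the set $\mathcal C_o$ of the root $o$ is almost surely finite.*

*Proof.* Let $Y$ be the number of children of a non-root node. Consider downward paths $v_1,\dots,v_{k+1}$ starting at a given child of the root. If $v_l$ has $j$ children and is not an anchor, then fewer than $\frac34(j+1)$ of its $j-1$ children off the path are leaves. The expected number of paths on which none of $v_1,\dots,v_k$ is an anchor is therefore at most $\Lambda^k$, where
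$$\Lambda=\sum_{j\ge1}\mathbb P(Y=j)\,j\,\mathbb P\big(\mathrm{Bin}(j-1,\ell)<\tfrac34(j+1)\big).$$
For $\ell\ge7/8$, Hoeffding's inequality bounds $j$ times the binomial probability by an absolute constant. Hence $\Lambda\le C\,\mathbb P(Y\ge1)=C(1-\ell)<1$ for small $d$. The tree is locally finite, so the claim follows. ∎

**Proof of Theorem 4(b).** Fix a run satisfying Lemma 12. The update of $(u_i,\omega_i)$ depends only on $D_i$, $u_i$, $\omega_i$, $(Au)_i$ and scalars common to all nodes. We regard the whole sequence of these scalars as given.

Labels do not change at iterations with $t=0$. At the first iteration with $t\ne0$, the new label of an anchor is determined by its degree and the initial labels of itself and its neighbors. By Lemma 12, all its leaves take its initial label multiplied by $\operatorname{sign}t$. From then on its leaves agree with each other, so $|(Au)_i|\ge D_i/2$. At every later iteration with $t\ne0$, the anchor and its leaves therefore exchange labels, up to the factor $\operatorname{sign}t$. Thus the entire history of an anchor is determined by its immediate neighborhood.

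It follows by induction on $s$ that if $\mathcal C_i$ lies within distance $R$ of $i$, the history of $i$ is determined by its ball of radius $R+3$, marked with the initial labels. The same ball determines whether this condition on $\mathcal C_i$ holds. Call an isomorphism class of marked balls *closed* if it does. All nodes in one closed class have the same label at each iteration. For any finite family $\mathcal F$ of closed classes,
$$\sup_{s\ge0}|m^{(s)}|\le\sum_{K\in\mathcal F}\Big|\sum_{i\in K}\pi_i\sigma_i\Big|+\sum_{i\notin\bigcup\mathcal F}\pi_i.$$

The law of the limiting tree is invariant under reversing all true labels while keeping the other marks fixed. Hence each term of the first sum tends to zero in probability. By Lemma 13, the limit of the second sum can be made arbitrarily small by taking $R$ and then $\mathcal F$ large. The same argument with $1/n$ in place of $\pi_i$ proves the unweighted statement. ∎
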